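# Protocol Selection for Competing Flows: A Cube-Root Capacity Threshold Between Linear and Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network can shorten completion times by learning which protocols win bandwidth from which others. For flows sharing a path, Zhang et al. state a regret bound against the offline optimum that is logarithmic in the horizon. We show that no online algorithm achieves that bound, and we determine the order of the extra capacity needed for sublinear regret. Let $q$ be the smallest expected ratio between two protocols' bandwidth weights. On a link of constant capacity, with small $q$ and time slots sufficiently short relative to the flows, the answer is a $\Theta(q^{1/3})$ fraction of the capacity. Below this order, every algorithm has linear worst-case regret, even if it knows the weights. Above it, a new algorithm has regret bounded independently of the horizon, the number of flows and the gaps between protocols. The upper bound extends to paths with a fixed bottleneck and varying capacities, with a margin that depends on the path length and the capacity range.

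**Index Terms**—Network protocol selection, regret, online scheduling, resource augmentation

## 1 Introduction

Flows on a shared link receive different rates when they run different protocols. An operator can therefore favor short flows without changing the routers' schedulers. This control is limited, since even the weakest protocol takes some bandwidth and the protocols' relative strengths must be learned.

Zhang et al. [1] model the problem with unknown random protocol weights. Their algorithm OPSBC learns the most unequal pair of protocols. It gives the stronger one to the shortest flow and the weaker one to all the others. Their main result [1, Theorem 4.1] bounds the regret against the offline optimum by

$$O\left(\frac{\epsilon B_{max}w_{max}|\mathcal P|M^2\log T}{B_{min}w_{min}\eta_{min}^2}\right). \tag{1}$$

Here there are $T$ slots of length $\epsilon$, $M$ protocols and a path $\mathcal P$. The letters $B$ and $w$ denote capacities and weights, and we read $\eta_{min}$ as the gap between protocol pairs. Lower bounds are left open in [1].

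In this work, we ask when sublinear regret against this benchmark is possible. It is impossible at equal capacity, so we let the online algorithm use $1+\delta$ times the benchmark's capacity, as is standard in scheduling [3], [4]. We call $\delta$ the *margin*.

### 1.1 Our Contributions

Two challenges drive our results.

- **Leakage grows with congestion.** If the weight ratio is $q$, a single favored flow loses about half of the link to $1/q$ competitors. Favoring more flows reduces this leakage but delays the shortest one.
- **The price of leakage depends on the future.** The offline optimum knows which balance to strike, and an online algorithm does not.

First, we show that (1) fails as stated. For any two unequal, deterministic, known weights, every online algorithm has linear regret on a single link of varying capacity with at most three flows present (Proposition 4.1).

Second, we give an algorithm with bounded regret, free of both $\log T$ and $\eta_{min}$ (Theorem 4.2). It needs a fixed bottleneck, well-separated weights and sufficiently short slots. For a given path length and capacity range, its margin is $O(q^{1/3})$. In contrast, the assignment rule of OPSBC needs a margin of $1-O(\sqrt q)$, nearly doubling the capacity, even with known weights (Proposition 4.5).

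Finally, we prove that the order $q^{1/3}$ is optimal as $q\to0$, already for one link of constant capacity (Theorem 4.3).

## 2 Problem Formulation

**Flows and links.** We use the single-path model of [1] with full bandwidth utilization. The path has $P=|\mathcal P|$ links, and slots have length $\epsilon$. Flow $i\in[n]$ arrives at a slot boundary $t_i$ and then reveals its size $\pi_i$. It is *alive* on a link until that link has carried $\pi_i$ of its data. It completes at the first time $\tau_i$ at which every link has done so.

**Capacities.** Link $l$ has capacity $B_{lt}$ in slot $t$. Arrivals, sizes and capacities are arbitrary, fixed in advance and not announced. As in [1], the flows share a bottleneck. We assume this in the explicit form that one fixed link has the least capacity, $B_t$, in every slot. Let $0<B_{min}\le B_t\le B_{max}$, and put

$$\kappa=\frac{B_{max}}{B_{min}},\qquad \sigma=\frac{\min_i\pi_i}{\epsilon B_{max}}.$$

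Thus every flow needs at least $\sigma$ slots at the original capacity.

**Total completion time minimization.** At the start of slot $t$, a policy chooses a protocol $x_{ilt}\in[M]$ for each flow on each link. Its cost is $F=\sum_i(\tau_i-t_i)$, the time integral of the number of unfinished flows. This differs from the total completion time by a constant.

## 3 Online Protocol Selection

### 3.1 The Stochastic Model

Each link has positive protocol weights $w_{lt}(m)$, $m\in[M]$. The array of weights is i.i.d. over slots, with an unknown distribution that may correlate protocols and links. A slot's weights are drawn after its protocols are chosen. At each instant, an alive flow receives the rate

$$r_{ilt}=B_{lt}\,\frac{w_{lt}(x_{ilt})}{\sum_{j\text{ alive on }l}w_{lt}(x_{jlt})}. \tag{2}$$

The policy observes these rates. With margin $\delta$, every $B_{lt}$ in (2) is multiplied by $1+\delta$. We measure the separation between protocols by

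$$q=\max_l\min_{m,m'}\mathbb E\big[w_{lt}(m')/w_{lt}(m)\big]\le1.$$

### 3.2 Protocol Selection with a Fast Fraction

**Algorithm intuition.** Suppose we favor the shortest fraction $f$ of the flows. Then about $q/f$ of the capacity leaks to the others, which the margin covers if $q/f\lesssim\delta$. Sharing among the favored flows increases the number of unfinished flows by a fraction $O(f/\delta)$, which the margin repays if $f\lesssim\delta^2$. Both conditions can hold once $\delta^3\gtrsim q$.

The algorithm then needs only a sufficiently unequal pair of protocols, and it need not identify the best one. For $0<\delta\le1$, set

$$\alpha=\frac\delta3,\qquad f=\frac{\alpha^2}{48\kappa^2},\qquad \mu=\frac{\alpha f}{4P}.$$

**Algorithm 1: Online Protocol Selection with a Fast Fraction – OPSFF**

*Input:* $\delta,\kappa,P,M$.

*Initialize:* Each link lists the $M^2$ ordered protocol pairs cyclically and starts with the first pair and score 0.

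*In each slot $t$ with unfinished flows:*

1. Give each new flow a *balance* equal to its size, and discard completed flows. Let $N_t$ be the number of unfinished flows.
2. Call the $h_t=\lceil fN_t\rceil$ flows of smallest balance *fast* and the others *slow*. A link with current pair $(m,m')$ assigns $m$ to fast flows and $m'$ to slow flows.
3. Let $\gamma_t$ be the least rate, at the start of the slot, of a fast flow on a link where it is alive. During the slot, decrease every fast balance at rate $\gamma_t$, stopping at zero.
4. If both kinds of flow are alive on link $l$ at the start of the slot, the ratio of their rates gives a *sample* $R_{lt}=w_{lt}(m')/w_{lt}(m)$. Put $X_{lt}=\min\{1,R_{lt}\}$ and add $X_{lt}-\mu$ to the link's score. Otherwise put $R_{lt}=X_{lt}=0$ and leave the score unchanged.
5. A link whose score exceeds 1 moves to its next pair and resets the score to 0.

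**Lemma 3.1.** *A flow's balance is always at least its remaining data on every link. Moreover, with $\omega_t=(N_t/h_t)\sum_lX_{lt}$,*

$$h_t\gamma_t\ge(1+\delta)B_t(1-\omega_t)^+.$$

*Proof.* Within a slot, departures only increase the rates of alive flows, which gives the first claim. A fast flow alive on $l$ has rate at least $(1+\delta)B_t/(h_t+N_tR_{lt})$. If all $R_{lt}\le1$, use $1/(1+x)\ge1-x$. Otherwise $\omega_t\ge1$. ∎

## 4 Performance Guarantees

As in [1], the offline optimum knows all arrivals, sizes, capacities and weight distributions. Let $OPT$ be its expected cost at the original capacities. For an online algorithm with margin $\delta$, define

$$Regret_\delta=\mathbb E[F]-OPT.$$

The regret in [1] is $Regret_0$. Our lower bounds allow randomized algorithms. Rounding completion times to slot boundaries changes costs by at most $n\epsilon$, which affects only constants and how short the slots must be. All proofs are in the appendices.

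### 4.1 Regret at Equal Capacity

**Proposition 4.1.** *Consider one link with two known deterministic weights $1$ and $q\in(0,1)$, and let $\epsilon\le(1-q)^2/2$. Every online algorithm has worst-case $Regret_0=\Omega(T)$ on instances with capacities in $\{1,q/(2-q)\}$ and at most three flows present.*

The condition on links in [1, Theorem 4.1] holds trivially for one link, and the slot length, weights and capacity range stay fixed as $T$ grows. Hence no algorithm satisfies (1).

### 4.2 Bounded Regret with a Capacity Margin

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds on any path with a fixed bottleneck and i.i.d. weights. Suppose*

$$22(\kappa^2Pq)^{1/3}\le\delta\le1,\qquad \sigma\ge C(\kappa/\delta)^4,$$

*and put $Q=\kappa^3PM^2/\delta^3$. Then OPSFF satisfies*

$$Regret_\delta\le C\epsilon\left(Q+\frac{Q^2}{\sigma}\right)-\frac{\delta}{12\kappa}\,OPT.$$

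**Implications.** The positive term does not depend on the horizon, the number of flows, the number of concurrent flows or any gap. It is $O(\epsilon Q)$ once $\sigma\ge Q$. The condition on $\sigma$ holds for any fixed flows when the slots are short enough. The weights need not be bounded, and the link may be overloaded.

### 4.3 A Matching Lower Bound on the Margin

**Theorem 4.3.** *There are absolute constants $c,q_0>0$ with the following property. Consider one link of capacity 1 with two known deterministic weights $1$ and $q\le q_0$, and let $0\le\delta\le cq^{1/3}$. There are arbitrarily small slot lengths at which every online algorithm has instances, with arbitrarily large $T$, on which*

$$Regret_\delta\ge cq^{1/3}\,OPT\qquad\text{and}\qquad Regret_\delta=\Omega(T).$$

Combining the two theorems gives the threshold.

**Corollary 4.4.** *On a link of constant capacity with sufficiently short slots, the margin needed to guarantee sublinear regret for all weight distributions with separation $q$ is $\Theta(q^{1/3})$ as $q\to0$. The same holds for bounded regret.*

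### 4.4 The Margin Needed When One Flow Is Favored

**Proposition 4.5.** *On a link of capacity 1 with deterministic weights $1$ and $q<1$, consider the rule that gives weight 1 only to the shortest flow. If*

$$1+\delta<\frac{2}{(1+\sqrt q)(1+2\sqrt q)},$$

*its worst-case regret is $\Omega(T)$, for arbitrarily small slot lengths.*

This is the rule that OPSBC learns, so faster learning alone cannot give Theorem 4.2.

## 5 Related Work

**Learning for protocol selection.** The model and the use of weight ratios as feedback come from [1] and its preliminary version [2]. We know of no later improvement or correction of (1). Mutant [14] applies online learning to existing congestion control protocols. Stahlbuhk et al. [15] study queue length regret with unknown channels, and Genalti et al. [16] combine learning with competitive analysis for packets with deadlines.

**Scheduling with extra speed.** Shortest Remaining Processing Time (SRPT) is optimal on one unconstrained server [5]. Resource augmentation was developed in [3], [4]. It has been applied to equal sharing [6], to SRPT on parallel machines [4], [7], and recently to proportional fairness under packing constraints [8]. Packing constraints allow a job to be paused, which (2) does not.

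We borrow three techniques from this literature. Serving a fixed fraction of the jobs is the idea of LAPS [9], which selects the latest arrivals. Our potential function, and the two-case analysis in Lemma A.3, adapt those of Bansal, Chan and Pruhs [10]. The geometric size classes and the volume argument in Appendix B follow Leonardi and Raz [11].

**Bandits with bounded regret.** A known target level can remove the $\log T$ from bandit regret [12], [13]. Our pair test is a standard sequential test used in that spirit, with the margin supplying the target.

## 6 Discussion and Conclusion

Against the offline optimum, uncertainty about future traffic causes linear regret even when the protocols are known. For well-separated weights and short slots on a constant-capacity link, a margin of order $q^{1/3}$ is necessary and sufficient to remove it. Learning then adds only a bounded cost.

Our constants are large, and we have not evaluated OPSFF experimentally. We do not claim optimal dependence on $\kappa$, $P$, $M$ or $\sigma$. Our lower bounds do not exclude logarithmic regret against the weaker comparator of Proposition 4.5. Moving bottlenecks and non-uniform utilization remain open.

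## Appendix A: Proof of Theorem 4.2

### A.1 The Cost of Learning

Write $\mathbb E_t$ for expectation given the history before the weights of slot $t$ are drawn. Put

$$\xi_t=\sum_l\mathbb E_t[X_{lt}]\,\mathbf 1\{\mathbb E_t[X_{lt}]>2\mu\},\qquad U=\sum_t\xi_t.$$

Since $2P\mu=\alpha f/2$,

$$\mathbb E_t\sum_lX_{lt}\le\alpha f/2+\xi_t. \tag{3}$$

**Lemma A.1.** $\|U\|_2:=(\mathbb EU^2)^{1/2}=O(PM^2)$.

*Proof.* Fix a link, and call each stay at one pair a *trial*. Whether a slot yields a sample is decided before its weights are drawn. Given the past, a trial's samples are therefore an initial segment of an i.i.d. sequence.

The hypothesis on $\delta$ gives $q\le\delta^3/(10368\kappa^2P)=\mu/2$. So some pair has $\mathbb EX\le\mu/2$, and for this pair

$$\mathbb Ee^{X-\mu}\le\big(1+(e-1)\mu/2\big)e^{-\mu}\le1.$$

By the maximal inequality for nonnegative supermartingales, its score ever exceeds 1 during a trial with probability at most $1/e$. The $r$th pass through the list thus begins with probability at most $e^{-(r-1)}$.

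Only trials of pairs with mean $x=\mathbb EX>2\mu$ contribute to $U$. Such a trial contributes $x\ell$, where $\ell$ is its number of samples. If $\ell>j$, its first $j$ values of $X$ sum to at most $1+xj/2$. Since $\mathbb Ee^{-X}\le e^{-(1-1/e)x}$, Markov's inequality gives

$$\Pr(\ell>j)\le e^{1+xj/2-(1-1/e)xj}\le e^{1-xj/8}.$$

As $x\le1$, the conditional second moment of $x\ell$ is $O(1)$. Minkowski's inequality now gives $\|U\|_2\le PM^2\sum_{r\ge1}O(e^{-(r-1)/2})$. ∎

### A.2 A Reference Schedule

The *reference* runs SRPT on one unconstrained server of capacity $(1+\alpha)B_t$. Let $F^*$ be its cost. SRPT minimizes the number of unfinished jobs at every time among preemptive single-server schedules [5]. A change of time variable extends this to varying capacity.

**Lemma A.2.** $F^*\le OPT/(1+\alpha/\kappa)$.

*Proof.* Fix a realization of any policy at the original capacities, and let $C_i$ be its completion times on the bottleneck. On the reference server, use preemptive priorities in increasing order of $C_i$, and let $C_i'$ be the resulting completion times.

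Let $[u,C_i']$ be the maximal interval ending at $C_i'$ in which this server is busy with flows of priority at least that of $i$. Then $u\le t_i$. The flows served in the interval arrive no earlier than $u$, and the original policy finishes them by $C_i$. Hence

$$(1+\alpha)\int_u^{C_i'}B\le\int_u^{C_i}B.$$

It follows that $C_i'\le C_i$ and $\alpha B_{min}(C_i'-t_i)\le B_{max}(C_i-C_i')$. Equivalently, $(1+\alpha/\kappa)(C_i'-t_i)\le C_i-t_i$. Sum over $i$, use the optimality of SRPT and take expectations. ∎

### A.3 The Potential

At a given instant, let $d(y)$ be the number of balances above $y$ minus the number of reference remaining sizes above $y$. Define

$$\Phi=\int_0^\infty\phi(d(y))\,dy,\qquad \phi(d)=\tfrac12d^+(d^++1).$$

The potential starts at zero and is nonnegative. Arrivals do not change it, and discarding a balance cannot increase it. Within a slot it is continuous and piecewise linear.

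**Lemma A.3.** *Suppose there are $N$ positive balances and the $j$th smallest falls at rate $v_j\ge0$. Suppose the reference has $N^*$ flows and capacity $v$. At almost every time there is $z\in\{(N-N^*)^+,(N-N^*+1)^+\}$ with $z\le N$ and*

$$\dot\Phi\le vz-\sum_jv_j(z-j+1)^+.$$

*Proof.* Merge the two lists as $y_1\ge y_2\ge\cdots$, on a time interval where one ordering stays valid. Let $d_r$ be the number of balances minus the number of reference sizes among the first $r$ entries. Summation by parts gives

$$\Phi=\sum_ry_r\big(\phi(d_r)-\phi(d_{r-1})\big).$$

So a balance in position $r$ has coefficient $d_r^+$, and a reference size has coefficient $-d_{r-1}^+$. Put $k=N-N^*$.

If the last entry is a balance, the smallest reference size, if any, has $d_{r-1}\le k$. The $j$th smallest balance has $d_r\ge k-j+1$. Take $z=k^+$.

If the last entry is a reference size, it has $d_{r-1}=k+1\le N$. The $j$th smallest balance has $d_r\ge k-j+2$. Take $z=(k+1)^+$. ∎

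### A.4 Completing the Proof

Let $N_t^*$ be the number of reference flows at the start of slot $t$, and put $k_t=(N_t-N_t^*)^+$. Let $c_t\le h_t$ be the number of balances that reach zero in the slot, so $\sum_tc_t\le n$.

The reference preempts a flow only for a smaller new flow. Every waiting flow therefore has at least $\min_i\pi_i$ data left. As $\alpha\le1/3$, reference completions are at least $3\sigma/4>1$ slots apart. Throughout slot $t$, the number $z$ in Lemma A.3 thus satisfies

$$k_t-c_t\le z\le k_t+2,\qquad z\le N_t.$$

**Drift in one slot.** If $N_t=0$, then $\Phi=0$ throughout the slot and $k_t=0$. Otherwise the $h_t-c_t$ smallest positive balances fall at rate $\gamma_t$. Lemmas 3.1 and A.3 give

$$\begin{aligned}
\dot\Phi/B_t&\le(1+\alpha)z-(1+\delta)(1-c_t/h_t)(1-\omega_t)^+(z-h_t+1)^+\\
&\le-2\alpha z+2\big(h_t-1+z\omega_t+zc_t/h_t\big)\\
&\le-2\alpha k_t+2fN_t+2(k_t+2)\omega_t+3c_t/f.
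\end{aligned}$$

The last line uses $h_t-1\le fN_t$ and $z/h_t\le1/f$. By (3) and $N_t/h_t\le\min\{N_t,1/f\}$,

$$\mathbb E_t[(k_t+2)\omega_t]\le\alpha k_t/2+\alpha fN_t+(k_t+2)\xi_t/f.$$

The conditional expected change of $\Phi$ in slot $t$ is therefore at most

$$\epsilon B_t\big[-\alpha k_t+3fN_t+3c_t/f+2(k_t+2)\xi_t/f\big].$$

Fix a finite horizon, and let $K=\sum_tk_t$ and $K^*=\sum_tN_t^*$ over it. Summing the drift and using $\Phi\ge0$ and $N_t\le N_t^*+k_t$, we get

$$\alpha\,\mathbb EK\le3\kappa f(K^*+\mathbb EK)+\frac{3\kappa n}f+\frac{2\kappa}f\,\mathbb E\Big[U\max_t(k_t+2)\Big]. \tag{4}$$

**Bounding the largest excess.** Only reference completions can increase $k_t$. So $k_{t-j}\ge k_t-1-4j/(3\sigma)$ for all $j\ge0$, where $k$ is zero before the first slot. Summing the positive parts over $j$ gives $K\ge\frac{3\sigma}8((k_t-1)^+)^2$. Hence $k_t\le1+\sqrt{3K/\sigma}$, and

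$$\frac{2\kappa}fU\max_t(k_t+2)\le\frac{6\kappa U}f+\frac\alpha4K+\frac{12\kappa^2U^2}{\alpha f^2\sigma}.$$

Substitute this into (4). Since $3\kappa f\le\alpha/4$ and $\kappa PM^2/(\alpha f)=O(Q)$, Lemma A.1 yields

$$\mathbb EK\le\frac{\alpha}{8\kappa}K^*+\frac{6\kappa n}{\alpha f}+O(Q+Q^2/\sigma).$$

**Total cost.** Let the horizon tend to infinity. We have $F\le\epsilon(K^*+K)$ and $\epsilon K^*\le F^*+n\epsilon$, so

$$\mathbb EF\le\Big(1+\frac\alpha{8\kappa}\Big)F^*+\frac{8\kappa n\epsilon}{\alpha f}+O\big(\epsilon(Q+Q^2/\sigma)\big).$$

By Lemma A.2 and $\alpha/\kappa\le1/3$, the first term is at most $(1-\frac\alpha{2\kappa})OPT$. Since $OPT\ge n\sigma\epsilon$, the second is at most $\frac\alpha{4\kappa}OPT$ when $\sigma\ge1536(\kappa/\alpha)^4$. The theorem follows from $\alpha=\delta/3$. ∎

## Appendix B: Proof of Theorem 4.3

### B.1 Virtual Servers

For flows present together with remaining sizes $x$, put

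$$S(x)=\sum_{i\le j}\min\{x_i,x_j\}.$$

This is the cost of serving them shortest first at unit speed. Any schedule at speed $1+\delta$ therefore costs at least $S(x)/(1+\delta)$.

To build offline policies, suppose at most $b/q$ flows are alive. If at most $h$ have weight 1, each of those gets rate at least $1/(h+b)$. Consider a virtual schedule on $h$ servers of this speed, in which a flow uses one server at a time and switches occur at slot boundaries. Giving weight 1 to the flows in virtual service completes every flow no later than the virtual schedule does.

In particular, serve $n'$ flows shortest first on these servers. The $j$th finishes within time $(h+b)(h^{-1}\sum_{i<j}x_i+x_j)$, so the cost is at most

$$(1+b/h)\big(S(x)+hn'\max_ix_i\big). \tag{5}$$

### B.2 The Instance

Let $a\ge2$ be an integer constant chosen below. Constants in $O(\cdot)$ do not depend on $a$. Put

$$D=\lfloor q^{-1/3}\rfloor,\quad N=D^3,\quad g=aD,\quad\lambda=1-\frac1{16D},\quad p=\frac{\lambda}{2^{D+1}a}.$$

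We take $q_0$ small enough that $D$ is large in terms of $a$. In particular, $1/2\le qN\le1$. We may assume $\delta\le1/(32D)$.

A *level-$d$ batch*, for $0\le d\le D$, consists of $g$ *probe* flows of size $2^dp\le1/2$. They arrive together at the start of a window of length $g2^dp/\lambda$. Successive windows are adjacent.

Let $G_0$ consist of $D$ level-0 batches. Let $G_d$ consist of one level-$d$ batch followed by two copies of $G_{d-1}$. By induction, $G_d$ has volume $g2^dp(D+d)$. One *block* contains:

- $N$ *large* flows of size 4 and $D^2$ flows of size 1, all arriving at time 0;
- $D$ consecutive copies of $G_D$, which have volume $\lambda N$ and fill $[0,N]$;
- $J$ *late* flows of size 2 arriving at time $N$, where $J=a^4N$ with probability $a^{-2}$ and $J=0$ otherwise.

Call the probes and the unit flows *light*. Define

$$Y_0=D^2-(1-\lambda)N=\tfrac{15}{16}D^2,\qquad Z_J=J^2+2JN+2N^2+JY_0.$$

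We compare both the online and the offline cost with $N^2+Z_J$.

### B.3 The Online Cost

Let $W$ be the service given to large flows during $[0,N]$, and let $\nu(u)$ be the number of probes alive at time $u\le N$. Both are independent of $J$. The next lemma shows that little leakage to large flows forces many probes to wait.

**Lemma B.1.** *Every realization satisfies*

$$\int_0^N\nu(u)\,du\ge\frac{g^2D}8\left(\frac{\lambda N}{2g}-8W\right).$$

*Proof.* At most $2N$ data is served by time $N$, so at least $N/2$ large flows stay alive. Each receives at least $q$ times the rate of any probe. A probe's rate is therefore at most four times the total rate of the large flows.

Call a copy of $G_d$, $d\ge1$, *thrifty* if large flows receive at most $2^dp/8$ during its first window. At the end of that window, its first batch has at least $g2^dp/2$ data left.

Over any further time $s$ within the copy, it releases at least $\lambda s$ data and the link serves at most $(1+\delta)s$. Also $s\le2Dg2^dp/\lambda$ and $1+\delta-\lambda\le3/(32D)$. The copy's backlog thus stays at least $g2^dp/4$ until the copy ends. If $\nu_j(u)$ counts the alive level-$j$ probes, then throughout this period

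$$\sum_{j\le d}2^{j-d}\nu_j(u)\ge g/4.$$

Let $u$ lie in a copy of $G_0$, and sum over the thrifty copies containing $u$. There is at most one per level, so $\nu(u)$ is at least $g/8$ times their number. The copies of $G_0$ inside a copy of $G_d$ last at least $gD2^dp$ in total. Hence

$$\int_0^N\nu\ge\frac{g^2D}8\sum_{\text{thrifty copies}}2^dp.$$

Over all copies at levels $1,\dots,D$, the sum of $2^dp$ is $D^22^Dp=\lambda N/(2g)$. Their first windows are disjoint, so the copies that are not thrifty contribute at most $8W$. ∎

If $W\le N/(64g)$, the lemma gives $\int\nu\ge aD^5/32$. Otherwise $a^2NW>aD^5/64$. In both cases,

$$\frac12\int_0^N\nu+\frac{a^2}8NW\ge\frac{aD^5}{512}. \tag{6}$$

**Before time $N$.** By time $u$, probes have received at least $\lambda u-\nu(u)/2$ service. The other flows have therefore received at most $D^2+\nu(u)/2$. Their sizes are at least 1, so at most that many have finished. At least $N+\nu(u)/2$ flows are thus alive, and the cost in $[0,N]$ is at least $N^2+\frac12\int\nu$.

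**After time $N$.** The remaining light volume is at least $Y_0-\delta N+W$. We bound four groups of terms in $S(x)$:

- late–late terms contribute at least $J^2$;
- late–light terms contribute at least $J(Y_0-\delta N+W)$;
- late–large terms contribute at least $J(2N-W/2)$, since $\min\{2,x\}\ge x/2$ on $[0,4]$;
- large–large terms contribute at least $2N^2-NW$, since each large flow occurs in $N$ terms.

Thus $S(x)\ge Z_J+(J/2-N)W-\delta JN$. The right side is $O(a^8N^2)$ in absolute value, so dividing by $1+\delta$ loses $O(a^8\delta N^2)$. Also $\mathbb EJ/2-N\ge a^2N/8$. Independence and (6) give

$$\mathbb E[\text{online cost}]\ge N^2+\mathbb EZ_J+\frac{aD^5}{512}-O(a^8\delta D^6). \tag{7}$$

### B.4 The Offline Cost

The offline policy knows $J$. It sets $h=48D$ if $J=0$, and $h=48a^2D$ otherwise.

**Before time $N$.** Use $h$ virtual servers of speed $1/(h+3)$. Their total speed is at least $1-3/h\ge\lambda$. They serve only light flows, with preemptive priority to smaller original sizes and a fixed arrival order within each size.

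Fix a time $u$, and let $j$ be the level of the batch whose window contains $u$. We claim that the virtual volume at levels at most $d$ is at most

$$h2^dp+g2^jp\,\mathbf 1\{j\le d\}. \tag{8}$$

This is clear if fewer than $h$ such flows are unfinished. Otherwise let $u'$ be the start of the maximal interval ending at $u$ in which at least $h$ are unfinished. Their volume just before $u'$ is at most $h2^dp$. They receive at least $\lambda(u-u')$ service in $[u',u]$. Apart from the current batch, at most $\lambda(u-u')$ volume arrives in that interval. This proves (8).

At most $h$ flows of each level are partly served, because such a flow stays among the first $h$ unfinished flows of its level. By (8), level $d$ has at most $2h+g2^{j-d}\mathbf 1\{j\le d\}$ unfinished flows. So at most $2h(D+1)+2g$ probes are unfinished.

The total number of flows is therefore $N+O(hD)\le3N$ for large $D$. Hence the virtual schedule is realizable with $b=3$, and its cost in $[0,N]$ is $N^2+O(hD^4)$.

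The virtual light volume at time $u$ is at least $D^2+\lambda u-u\ge Y_0\ge h$. Light flows have size at most 1, so all $h$ servers are always busy. At time $N$, the virtual light volume is thus

$$Y\le Y_0+3N/h\le D^2.$$

**After time $N$.** The virtual remaining sizes satisfy

$$S(x)\le J(J+1)+2JN+2N(N+1)+(J+3N)Y.$$

Apply (5) with $\lceil D^{3/2}\rceil$ servers and $b=a^4+3$. The remaining cost is at most $S(x)+O(a^{12}D^{9/2})$. Altogether,

$$\text{offline cost}\le N^2+Z_J+O\big(hD^4+JN/h+a^{12}D^{9/2}\big).$$

For $D$ large in terms of $a$, the error term is $O(D^5)$ when $J=0$ and $O(a^2D^5)$ otherwise. The second case has probability $a^{-2}$. So for an absolute constant $C_0$,

$$\mathbb E[\text{offline cost}]\le N^2+\mathbb EZ_J+C_0D^5. \tag{9}$$

There are finitely many arrival and virtual switching times, and all are rational. They are therefore slot boundaries for arbitrarily small choices of $\epsilon$.

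### B.5 Repeating the Block

Fix $a\ge512(C_0+2)$. Then choose $c$ so that $\delta\le cq^{1/3}\le c/D$ makes the last term of (7) at most $D^5$. By (7) and (9), the expected regret of a block is at least $D^5$.

Use $r$ independent blocks with a period of $O(a^4N)$, long enough for the link to empty under every policy. Then $T=\Theta(r)$ for fixed $q$ and $\epsilon$. Bound (7) holds conditionally on the earlier blocks, so some fixed choice of the values $J$ gives regret at least $rD^5$. For every such choice, $OPT=O(a^8rD^6)$. Since $1/D\ge q^{1/3}$, decreasing $c$ if necessary completes the proof. ∎

## Appendix C: Proofs of the Propositions

*Proof of Proposition 4.1.* Put $\rho=1/q$. Three flows of sizes $1$, $4\rho$ and $8\rho^2$ arrive at time 0. The capacity is 1 until a slot boundary $u\in[1+2\rho,1+3\rho]$. Afterwards it is $1/\beta$, where $\beta$ is uniform on $\{1,2\rho-1\}$.

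The rates of alive flows differ by a factor of at most $\rho$, so the flows always finish in the order listed. The third completion time does not depend on the policy.

Let $y$ and $z$ be the service received by flows 2 and 3 when flow 1 finishes. Both lie in $[q,\rho]$, and flow 1 finishes at time $1+y+z\le u$. When flow 2 finishes, the total service is at least $1+4\rho+z+q(4\rho-y)>u$. Hence, for a constant $A_\beta$ independent of the policy,

$$F\ge A_\beta+(1+\beta)z+(1-q\beta)y.$$

Equality holds if flows 2 and 3 have weights 1 and $q$ after the first completion.

For an online algorithm, $(y,z)$ is independent of $\beta$. Since $\mathbb E\beta=\rho$, its expected cost is at least $\mathbb EA_\beta+(1+\rho)q$.

If $\beta=2\rho-1$, the offline policy favors flows 1 and 2 throughout, which gives $(y,z)=(1,q)$ and equality. If $\beta=1$, it favors flow 1 and then flow 2. This gives $(y,z)=(q,q)$, and waiting for a slot boundary to switch costs at most $\epsilon$. Its expected cost is at most

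$$\mathbb EA_\beta+(1+\rho)q-\tfrac12(1-q)^2+\tfrac12\epsilon.$$

The expected regret is thus at least $(1-q)^2/4$. Repeat the construction independently at a fixed spacing that lets the link empty, and fix the worst outcome of the values $\beta$. ∎

*Proof of Proposition 4.5.* Release $n$ unit flows together. The flows that have not yet been favored share a common remaining size. While a favored flow is served from that size to completion, the common size shrinks by a factor $1-q$. After $j$ completions it is therefore at most $(1-q)^j$. The $j$th completion occurs no earlier than $n(1-(1-q)^j)/(1+\delta)$, so

$$F\ge\frac{n^2-n/q}{1+\delta}.$$

Take $1/\epsilon$ to be an integer, and apply (5) with $h=\lceil\sqrt q\,n\rceil$ and $b=\lceil qn\rceil$. As $n\to\infty$,

$$OPT\le\big(\tfrac12(1+\sqrt q)(1+2\sqrt q)+o(1)\big)n^2.$$

Under the stated condition, a large fixed $n$ gives positive regret. Repeating the batch gives linear regret. ∎
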